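# On the Error Floor of FedAvg under Arbitrary Learning Rate Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

On non-iid data, Federated Averaging (`FedAvg`) with $E>1$ local steps and a fixed learning rate stops short of the optimum. Li et al. (2020) concluded that the learning rate must decay. On quadratic problems such as theirs, however, a server can recover the exact gradient by combining rounds run at $E$ different rates, none of them small. In this paper, we show that no such remedy exists for general smooth and strongly convex problems. Suppose a deterministic server chooses every broadcast model and every round's rate in $[\eta_0,2/L]$, for any number of rounds, and observes the averaged models. We prove that its best worst-case error is
$$\Theta\big(\Gamma\min\{(\tau L)^2,\ \tau L,\ \kappa\}\big),\qquad \tau=(E-1)\eta_0,$$
where $\Gamma$ is the heterogeneity measure of Li et al. and $\kappa\ge32$ is the condition number. Plain `FedAvg` at the constant rate $\eta_0$ attains this error. The lower bound comes from a one-dimensional example in which the same suboptimal point is a fixed point of `FedAvg` at every permitted rate. We also show that each further bounded derivative improves the attainable distance to the optimum by exactly one power of $\tau$.

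## 1 Introduction

In federated learning, many devices train one model while keeping their data local. The standard method, `FedAvg` (McMahan et al., 2017), alternates $E$ local gradient steps with an average at the server. Li et al. (2020) proved that it converges on non-iid data when the learning rate decays. They also built a ridge regression on which a fixed rate $\eta$ leaves it at distance $\Omega((E-1)\eta)$ from the optimum. Three things separate that example from a proof that decay is necessary.

First, the server need not simply accept the average. It can use momentum, adaptive scaling, or any other function of the history (Reddi et al., 2021).

Second, a rate can vary without becoming small. Different rates produce different biases, and these can be made to cancel. Mangold et al. (2025) remove the first-order bias by extrapolating from $\eta$ and $2\eta$, assuming bounded third derivatives.

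Third, quadratic examples cannot withstand such a server. Their averaged update is a polynomial in $\eta$, so $E$ distinct rates reveal the exact global gradient.

Earlier lower bounds fix either the learning rate or the server's update rule. To our knowledge, it was open whether a server that is free in both respects still needs small learning rates.

**Notation.** There are $N$ devices, $E\ge2$ local steps per round, and $R$ rounds. The smallest permitted rate is $\eta_0$, and $\tau=(E-1)\eta_0$. The constants $L,\mu,\kappa,\Gamma$ are defined in Section 3.1.

**Contributions.** Theorems 1–3 show that the minimax error of a server whose rates stay above $\eta_0$ is $\Theta(\Gamma\varphi)$, where
$$\varphi=\min\{(\tau L)^2,\ \tau L,\ \kappa\}.\tag{1}$$
The hidden constants are absolute. In the worst case, therefore, no combination of schedule, server optimizer and extrapolation improves the final accuracy of constant-rate `FedAvg` by more than a constant factor.

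The main construction is a *trap*: a suboptimal point that the averaged local updates leave exactly in place at all permitted rates. Lowering the rate has no effect on the bias until the rate falls below $\eta_0$.

Theorem 4 treats smoother objectives. With bounded derivatives of orders $2,\dots,q+1$, the minimax distance to the optimum is $\Theta((E\eta_0)^q)$. In particular, the order obtained by Mangold et al. is optimal under bounded third derivatives.

*Table 1: The error of `FedAvg` with exact gradients and no decay.*

| Paper | Server | Rates | Objectives | Result |
|---|---|---|---|---|
| Li et al. (2020) | averaging | one small rate | a quadratic | distance $\Omega(\tau)$ |
| Wang (2026) | averaging | one rate | quadratics | exact worst-case bias |
| Mangold et al. (2025) | extrapolation | $\eta_0,\,2\eta_0$ | bounded third derivative | distance $O(\tau^2)$ |
| Theorems 1–3 | arbitrary | adaptive in $[\eta_0,2/L]$ | smooth, strongly convex | error $\Theta(\Gamma\varphi)$ |
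| Theorem 4 | arbitrary | adaptive in $[\eta_0,1/(8E)]$ | $C^{q+1}$, normalized | distance $\Theta(\tau^q)$ |

**Paper organization.** Section 2 defines the model and Section 3 states the main bounds. Section 4 treats smoother objectives. Section 5 reviews related work, and Section 6 gives an explicit trap for $E=2$. The appendix contains the proofs.

## 2 Federated Averaging with an Arbitrary Server

**Problem formulation.** A *federation* consists of objectives $F_1,\dots,F_N$ on $\mathbb R^d$ and positive weights $p_k$ summing to one. The goal is to minimize $F=\sum_kp_kF_k$.

**Algorithm description.** In one round, the server broadcasts a model $w$ and a rate $\eta$. Every device takes $E$ exact gradient steps,
$$w^k_0=w,\qquad w^k_{j+1}=w^k_j-\eta\nabla F_k(w^k_j),$$
and the server receives
$$\Phi_\eta(w)=\sum_kp_k\,w^k_E .$$
Exact gradients and full participation are also the setting of Theorem 4 of Li et al. The server sees only the average, as it does under secure aggregation (Bonawitz et al., 2017).

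**Plain versus arbitrary servers.** Plain `FedAvg` iterates $w\leftarrow\Phi_{\eta_0}(w)$. An arbitrary server chooses each pair $(w,\eta)\in\mathbb R^d\times[\eta_0,2/L]$, and finally an output $\hat w$, as any function of the earlier replies. It may know $L$, $\mu$ and $\Gamma$. The upper limit $2/L$ is the stability threshold of gradient descent.

## 3 Error Analysis in the Non-iid Setting

### 3.1 Notation and Assumptions

**Assumption 1.** Every $F_k$ is $L$-smooth.

**Assumption 2.** Every $F_k$ is $\mu$-strongly convex.

Write $\kappa=L/\mu$. Let $w^*$ be the minimizer of $F$, and let $F^*$ and $F_k^*$ be the minimum values of $F$ and $F_k$.

**Measuring heterogeneity.** Following Li et al., we use $\Gamma=F^*-\sum_kp_kF_k^*$. Throughout this section $0<\eta_0\le1/L$, and $\varphi$ is given by (1).

### 3.2 Upper Bound: Constant Learning Rate

**Theorem 1.** *Under Assumptions 1 and 2, $\Phi_{\eta_0}$ is a contraction with factor $(1-\eta_0\mu)^E$. Its fixed point $\tilde w$ satisfies*
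$$F(\tilde w)-F^*\le5\,\Gamma\varphi .$$

### 3.3 Lower Bound: Arbitrary Learning Rates

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge32$, $\Gamma>0$ and $E\ge2$, and let $\mathcal E\subset[\eta_0,2/L]$ be finite. Then some federation on $\mathbb R$ with at most $|\mathcal E|+4$ devices satisfies Assumptions 1 and 2, has heterogeneity $\Gamma$, and obeys*
$$\Phi_\eta(0)=0\quad\text{for all }\eta\in\mathcal E,\qquad F(0)-F^*\ge c_0\,\Gamma\varphi .$$
*If the weights may be replaced by a probability distribution over devices, the same holds for $\mathcal E=[\eta_0,2/L]$.*

On the latter federation, `FedAvg` with any schedule in $[\eta_0,1/L]$ converges linearly to the origin from every starting point. Extrapolating these limits, to any order, again gives the origin. Server momentum and adaptive methods started at the origin receive only zero updates.

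To cover servers that explore, we place the trap in directions they do not query.

**Theorem 3.** *Let $\kappa\ge32$, $\Gamma>0$, $E\ge2$ and $R\ge1$. The federations below satisfy Assumptions 1 and 2 and have heterogeneity $\Gamma$.*

*(a) For every deterministic $R$-round server in dimension $d\ge2R+5$, there is a federation of two equally weighted devices on which $F(\hat w)-F^*\ge c_0\Gamma\varphi$.*

*(b) Suppose a randomized server broadcasts models of norm at most $\varrho$, and each reply carries independent $\mathcal N(0,\sigma^2I)$ noise with $\sigma>0$. If $d\ge64R\varrho^2/\sigma^2$, there is a finite federation on which $F(\hat w)-F^*\ge c_0\Gamma\varphi$ with probability at least $1/4$.*

### 3.4 Discussions

**Choice of the learning rate.** Let $\epsilon<c_0\kappa\Gamma$. A deterministic server can guarantee error $\epsilon$ only if
$$\eta_0=O\!\left(\frac{\max\{\sqrt{\epsilon/\Gamma},\ \epsilon/\Gamma\}}{(E-1)L}\right).$$
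A constant rate of this order, capped at $1/L$, is sufficient.

**Dependence on $E$.** The trap balances one steep quadratic device against devices that start with a smaller gradient but, on average, travel exactly as far. To obtain the factor $E-1$, they must make up the difference gradually over the whole round. To first order, this means prescribing the sums $\sum_{j<E}U(jh)$ of a perturbation $U$ for all step lengths $h$ above a threshold.

The Mellin multiplier of this operator is the partial zeta sum $\sum_{j<E}j^{-s}$, whose zeros obstruct direct inversion. We use the threshold to get around them, at a cost polynomial in $E$. A bounded number of continuous-time corrections then removes that cost.

**Choice of objectives.** For quadratics, $(w-\Phi_\eta(w))/(E\eta)$ is a polynomial in $\eta$ of degree less than $E$, and its value at $0$ is $\nabla F(w)$. A trap for $E$ or more rates must therefore be non-quadratic.

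**One rate per round.** Our model keeps the rate fixed within a round. The experiments of Li et al. do the same, although their convergence theorems change it at every step. This restriction cannot be dropped. The averaged output is affine in the rate of the last local step, so runs ending in $\eta_0$ and $2\eta_0$ determine the average one step earlier. By recursion, $2^{E-1}$ rounds recover $\nabla F(w)$.

## 4 Effect of Higher-Order Smoothness

The curvature of our trap changes quickly when $\tau L$ is small. We now determine what the server gains when this is forbidden. Fix an integer $q\ge1$.

**Assumption 3.** Every $F_k$ is $C^{q+1}$, has its minimizer in the unit ball, and satisfies $\frac12I\preceq\nabla^2F_k\preceq2I$. Its derivatives of orders $3,\dots,q+1$ have operator norm at most $M$.

**Theorem 4.** *For each $q$ there is $M_q$ such that the following holds for $M\ge M_q$, with constants $c,C>0$ depending only on $q$ and $M$. Let $E\eta_0\le c$, and restrict the rates to $[\eta_0,1/(8E)]$.*

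*(a) Under Assumption 3, a server using the rates $\eta_0,2\eta_0,\dots,q\eta_0$ achieves $\limsup_{R\to\infty}\|\hat w-w^*\|\le C(E\eta_0)^q$.*

*(b) Every deterministic $R$-round server in dimension $d\ge R+2$ has $\|\hat w-w^*\|\ge c(E\eta_0)^q$ on some federation satisfying Assumption 3.*

Part (a) is classical Richardson extrapolation. Part (b) shows that using more rates, or combining them with arbitrarily large weights, cannot improve its order.

## 5 Related Work

The closest result is Theorem 4 of Li et al. (2020). Malinovsky et al. (2020) and Pathak and Wainwright (2020) also studied the fixed points of local methods. For quadratics, Charles and Konečný (2020) showed that a fixed client rate defines a surrogate objective, whose minimizer does not depend on the outer optimizer. Wang (2026) found the exact worst-case bias of a fixed spectral update on quadratics, and explicitly excluded updates that change between rounds. Mangold et al. (2025) showed that combining two rates helps.

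Karimireddy et al. (2020), Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024, 2026) proved lower bounds on the convergence rate of `FedAvg` with prescribed server updates. Those bounds permit arbitrarily small rates and tend to zero as $R$ grows. Ours permits any server and does not depend on $R$. Methods such as `SCAFFOLD` (Karimireddy et al., 2020) escape it by changing the local update.

The $(\tau L)^2$ branch of Theorem 1 is a form of the known drift bound (Khaled et al., 2019). Our proofs also use several classical ideas:

- the resisting oracle of Nemirovski and Yudin (1983);
- the duality argument of optimal recovery (Micchelli and Rivlin, 1977);
- the Mellin analysis of dilation sums behind the Nyman–Beurling criterion (Beurling, 1955);
- the comparison of a discrete method with a modified flow (Hairer et al., 2006).

## 6 A Worked Example

For $E=2$ a trap can be checked by hand. Let $\eta_0\le1/3$ and $g=1+\eta_0$. Take two equally weighted devices with
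$$F_1'(w)=w+1,\qquad F_2'(w)=\min\Big\{\frac{3w}{g}-g,\ \ \frac wg-(2-g)\Big\}.$$
All curvatures lie in $[3/4,3]$, and the two branches of $F_2'$ meet at $w=g\eta_0$.

Start from $0$ with any $\eta\ge\eta_0$. Device 1 ends at $-(2\eta-\eta^2)$. Device 2 first moves to $g\eta$, which lies on the second branch. It then ends at
$$g\eta+\eta(2-g-\eta)=2\eta-\eta^2 .$$
Hence $\Phi_\eta(0)=0$ for every $\eta\ge\eta_0$, whereas $w^*=g\eta_0/(g+3)\ge\eta_0/4$.

## 7 Conclusion

We have determined, up to absolute constants, the accuracy that a server can extract from `FedAvg` rounds without lowering the learning rate. Plain `FedAvg` already attains it. Our constant $c_0$ is very small, and we have not tried to optimize it. We leave open the cases of exploring servers in fixed dimension and of randomized servers with noiseless replies.

## A Proof of Theorem 1

Write $\eta=\eta_0$. Each map $I-\eta\nabla F_k$ is $(1-\eta\mu)$-Lipschitz, which gives the contraction.

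Normalize $F_k^*=0$, so that $F^*=\Gamma$ and $\|\nabla F_k\|^2\le2LF_k$. Let $w_j^k$ be the local iterates started from $\tilde w$, and put $\Delta=F(\tilde w)-F^*$. The fixed-point equation says that $\sum_kp_k\sum_{j<E}\nabla F_k(w_j^k)=0$.

**Case $\tau L\le1$.** Smoothness and convexity give
$$F_k(\tilde w)-F_k(w^*)\le\langle\nabla F_k(w_j^k),\tilde w-w^*\rangle+\tfrac L2\|w_j^k-\tilde w\|^2 .$$
Step lengths do not increase, so $\|w_j^k-\tilde w\|^2\le2Lj^2\eta^2F_k(\tilde w)$. Average over $k$ and over $0\le j<E$, using $\frac1E\sum_{j<E}j^2\le\frac12(E-1)^2$. This gives $\Delta\le\frac12(\tau L)^2(\Delta+\Gamma)$, so $\Delta\le(\tau L)^2\Gamma$.

**Case $1\le\tau L\le\kappa$.** The local values decrease, and
$$2\eta\big(F_k(w_{j+1}^k)-F_k(w^*)\big)\le\|w_j^k-w^*\|^2-\|w_{j+1}^k-w^*\|^2 .$$
Put $\bar F=\sum_kp_kF_k(w_E^k)$ and $V=\sum_kp_k\|w_E^k-\tilde w\|^2$. The points $w_E^k$ have mean $\tilde w$, so summing gives $\bar F+V/(2\eta E)\le\Gamma$.

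Smoothness also gives $F_k(\tilde w)\le2F_k(w_E^k)+L\|w_E^k-\tilde w\|^2$. Hence
$$F(\tilde w)\le2\bar F+LV\le2\eta EL\,\Gamma\le4\tau L\,\Gamma .$$

**Case $\tau L\ge\kappa$.** Each device shrinks its distance to its minimizer $w_k^*$ by a factor of at least $e$. Let $r=\sum_kp_k\|w_k^*-w^*\|$, so that $r\le\sqrt{2\Gamma/\mu}$. Then
$$\|\tilde w-w^*\|\le e^{-1}(\|\tilde w-w^*\|+r)+r .$$
Therefore $\Delta\le\frac L2\big(\frac{e+1}{e-1}\big)^2r^2\le5\kappa\Gamma$. ∎

## B Proof of Theorem 2

### B.1 Additional Notation

We state the lemmas for any $q\ge1$, because Theorem 4 uses them too. Fix $n=E-1$, numbers $0<h_0\le h_1\le\frac14$ with $\theta:=Eh_0\le1$, and a finite set $\mathcal H\subset[h_0,h_1]$. In this appendix, $c$ and $C$ depend only on $q$ and on the number of derivatives involved. They never depend on $E$, $h_0$, $h_1$ or $\mathcal H$.

**Devices.** Call $U\in C^\infty(\mathbb R)$ *admissible* if it has compact support in $(0,2Eh_1]$ and $|U^{(k)}|\le\frac14$ for $0\le k\le q$. Define $f_U$ by $f_U(1)=0$ and
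$$f_U'(x)=\begin{cases}(x-1)\big(1+U(-\log(1-x))\big),&x<1,\\ x-1,&x\ge1.\end{cases}$$
Then $f_U$ is smooth, $f_U''=1+U-U'\in[\frac12,\frac32]$, and $f_U'(0)=-1$ for every $U$. In particular, $f_0(x)=\frac12(x-1)^2$.

**Responses.** Run gradient descent on $f_U$ from $0$ with rate $1-e^{-h}$, where $0<h\le\frac12$. Writing the iterates as $x_j=1-e^{-t_j}$, we have $t_1=h$ and
$$t_{j+1}=t_j+h+\ell(t_j,h),\qquad \ell(t,h)=-\log\big(1-(e^h-1)U(t)\big).\tag{2}$$
Since $e^h-1\le1.3h$, we have $|\ell|\le h/2$, and hence $jh/2\le t_j\le3jh/2$. Define the *response* of $U$ by
$$P_U(h)=1-e^{-(t_E-Eh)}=1-\prod_{j=1}^n\big(1-(e^h-1)U(t_j)\big).$$
The last iterate is then
$$x_E=1-e^{-Eh}+e^{-Eh}P_U(h).\tag{3}$$
For the steeper quadratic $(1+\gamma)f_0$, formula (3) holds with $P_U$ replaced by
$$Q_\gamma(h)=1-\big(1-\gamma(e^h-1)\big)^E .$$
Let $\mathcal C\subset\mathbb R^{\mathcal H}$ be the convex hull of the vectors $\pm P_U|_{\mathcal H}$ over all admissible $U$.

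**Norms.** A *profile* is a smooth real function of $h>0$ supported in $[h_0/2,2h_1]$. With $D=h\,\partial_h$, put
$$\|S\|_{m,B}=\max_{0\le k\le m}\ \sup_{h>0}\frac{|D^kS(h)|}{\min\{1,Bh\}} .$$
Fix a profile $\chi$ that equals $1$ on $[h_0,h_1]$ and satisfies $|D^k\chi|\le C$.

### B.2 Key Lemmas

**Lemma 1 (Exact matching at polynomial cost).** *For every profile $S$ and every $B>0$,*
$$S|_{\mathcal H}\in\big(CBE^{2q+16}\theta^{-q}\|S\|_{q+2,B}\big)\,\mathcal C .$$

**Lemma 2 (Approximate matching at constant cost).** *Let $m\ge q$ and $0<B\le E\theta^q$. If a profile $S$ has $\|S\|_{m+2,B}\le c$, then some admissible $U$ satisfies*
$$\|\chi\,(S-P_U)\|_{m,\,B/\sqrt E}\le C\|S\|_{m+2,B}.$$

**Lemma 3 (Matching a steeper quadratic).** *Let $\gamma>0$ satisfy $\gamma(e^{2h_1}-1)\le1$. Suppose that $\gamma\le\theta^q$ or that $\theta=1$. Then $c_*Q_\gamma|_{\mathcal H}\in\mathcal C$, where $c_*\in(0,1]$ depends only on $q$.*

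### B.3 Completing the Proof of Theorem 2

**Parameters.** Take $q=1$ and $z=\min\{\tau L,\kappa\}$, so that $\varphi=\min\{z^2,z\}$. Set
$$a=\frac{L}{\max\{16,z/2\}},\qquad h_0=\min\Big\{a\eta_0,\frac1E\Big\},\qquad h_1=\frac{3a}L,\qquad\gamma=\frac{\theta L}{16a}.$$
Then $2\mu\le a\le L/16$ and $\theta\ge\min\{z/16,1\}$.

Let $\mathcal H=\{-\log(1-a\eta):\eta\in\mathcal E\}$. Since $a\eta\le\frac18$, we have $a\eta\le-\log(1-a\eta)\le\frac87a\eta$, so $\mathcal H\subset[h_0,h_1]$.

If $z\le32$ then $\gamma=\theta$, and otherwise $\theta=1$. Also $\gamma(e^{2h_1}-1)\le1.3\cdot6/16<1$. Lemma 3 and Carathéodory's theorem therefore give
$$c_*Q_\gamma=\sum_{i=1}^{|\mathcal E|+1}\pi_i\,\varsigma_i\,P_{U_i}\quad\text{on }\mathcal H,$$
with admissible $U_i$, signs $\varsigma_i=\pm1$, and a probability vector $\pi$.

**The federation.** Form the following pairs of devices, dividing each pair's weight equally between its members.

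- Pair $i$ has objectives $af_{U_i}(\varsigma_iw)$ and $af_0(-\varsigma_iw)$, and weight $\pi_i/(1+c_*)$.
- One further pair has objectives $a(1+\gamma)f_0(-w)$ and $af_0(w)$, and weight $c_*/(1+c_*)$.

All curvatures lie in $[\mu,L]$. After merging the copies of $af_0(\pm w)$ and dropping zero weights, at most $|\mathcal E|+4$ devices remain. By (3), for $\eta\in\mathcal E$ and $h=-\log(1-a\eta)$,
$$\Phi_\eta(0)=\frac{e^{-Eh}}{2(1+c_*)}\Big(\sum_i\pi_i\varsigma_iP_{U_i}(h)-c_*Q_\gamma(h)\Big)=0 .$$
The gradients at $0$ cancel within each pair $i$. Only the further pair contributes, so
$$F'(0)=\frac{c_*\,a\gamma}{2(1+c_*)}\ge\frac{c_*\,a\gamma}4 .\tag{4}$$

**The error.** Every local minimum value is $0$. Half of the weight, including the steep device, has minimizer $-1$. The other half has minimizer $1$ and curvature at most $3a/2$. The heterogeneity therefore equals $F^*$, and $0<F^*\le F(-1)\le3a/2$.

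Smoothness gives $F(0)-F^*\ge F'(0)^2/(2L)$. Together with (4),
$$\frac{F(0)-F^*}{F^*}\ge c\,\frac{\theta^2L}a\ge c\min\{z/16,1\}^2\max\{16,z/2\}\ge\frac{c\,\varphi}{16}.$$
Finally, replace each $F_k(w)$ by $r^2F_k(w/r)$. This preserves the curvatures, the trap and the ratio above, and a suitable $r$ makes the heterogeneity equal to $\Gamma$.

**The whole interval.** Before rescaling, all our objectives lie in the set $\mathcal K$ of $\mu$-strongly convex, $L$-smooth functions with minimum value $0$ at $1$ or $-1$. By Arzelà–Ascoli, $\mathcal K$ is a compact metric space under locally uniform convergence of derivatives.

Apply the construction to finite sets increasing to a dense subset of $[\eta_0,2/L]$. Take a weak subsequential limit of the resulting distributions on $\mathcal K$. The quantities $\Phi_\eta(0)$, $F'(0)$, $F(-1)$ and the weight on each minimizer are integrals of continuous functions, so they pass to the limit. By continuity in $\eta$, $\Phi_\eta(0)$ vanishes on the whole interval. The error estimate and the rescaling are unchanged. ∎

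### B.4 Deferred Proofs of Key Lemmas

**Proof of Lemma 1.** For $\lambda\in\mathbb R^{\mathcal H}$, write $\lambda(S)=\sum_{h\in\mathcal H}\lambda_hS(h)$. Assume that $|\lambda(P_U)|\le1$ for all admissible $U$. We will show that
$$|\lambda(S)|\le CBE^{2q+16}\theta^{-q}\|S\|_{q+2,B}.\tag{5}$$
The bipolar theorem then gives the lemma with the closure $\overline{\mathcal C}$ in place of $\mathcal C$. This suffices, because a symmetric convex set in finite dimension satisfies $\frac12\overline{\mathcal C}\subset\mathcal C$.

*Step 1: narrow perturbations act linearly.* Let $U$ be admissible and supported in an interval $[t_*,t_*e^{1/(4E)}]$. This interval is shorter than $t_*/(2E)$.

Up to and including the first visit to the interval, $t_j=jh$. If such a visit occurs at an index $j\le n$, then $h\ge t_*/E$. Both $t_{j+1}\ge t_j+h/2$ and $(j+1)h$ then lie beyond the interval. So at most one factor of the product defining $P_U$ differs from $1$, and exactly
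$$P_U(h)=\mathcal TU(h):=(e^h-1)\sum_{j=1}^nU(jh).$$

*Step 2: testing against powers.* Put
$$\zeta_n(s)=\sum_{j=1}^nj^{-s},\qquad\Lambda(s)=\sum_{h\in\mathcal H}\lambda_h(e^h-1)(h/h_0)^{-s},\qquad V_s(t)=(t/h_0)^{-s}.$$
Then $\lambda(\mathcal TV_s)=\zeta_n(s)\Lambda(s)$.

Fix a smooth $\psi$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\psi(\cdot-i)=1$. On $[h_0,nh_1]$ we have $V_s=\sum_iV_{s,i}$, where
$$V_{s,i}(t)=\psi\big(8E\log(t/h_0)-i\big)V_s(t),\qquad0\le i<8E\log(nh_1/h_0)+1 .$$
Each piece is supported in an interval as in Step 1, contained in $[h_0/2,2Eh_1]\subset(0,E]$. For $\operatorname{Re}s=-\frac12$ and $0\le k\le q$,
$$|V_{s,i}^{(k)}(t)|\le C\Big(\frac t{h_0}\Big)^{1/2}\Big(\frac{E|1+s|}t\Big)^q\le C\Big(\frac{E|1+s|}{h_0}\Big)^qe^{-i/(16E)}$$
on its support. After division by four times the last bound, the real and imaginary parts of $V_{s,i}$ are admissible. Applying Step 1 and summing over $i$ gives
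$$|\zeta_n(s)\Lambda(s)|\le CE^{q+1}h_0^{-q}|1+s|^q\qquad(\operatorname{Re}s=-\tfrac12).\tag{6}$$

*Step 3: dividing by $\zeta_n$.* We use the Poisson–Jensen inequality (Garnett, 1981, Chapter II, §4). Let $g\not\equiv0$ be holomorphic near the half-plane $\operatorname{Re}s\ge-\frac12$ and bounded on it. Then for $\beta>0$ and $\xi\in\mathbb R$,
$$\log|g(-\tfrac12+\beta+i\xi)|\le\int\log|g(-\tfrac12+iy)|\,d\nu_\beta(y),\qquad d\nu_\beta(y)=\frac{\beta\,dy}{\pi(\beta^2+(y-\xi)^2)},$$
and the integral is finite.

The function $u(y)=\log\big(E^{3/2}/|\zeta_n(-\frac12+iy)|\big)$ is nonnegative. Moreover $|\zeta_n(2+i\xi)|\ge2-\pi^2/6>\frac13$, and $\nu_{1/4}\le10\,\nu_{5/2}$. Taking $g=\zeta_n$ and $\beta=\frac52$, we get
$$\int\log\frac1{|\zeta_n(-\frac12+iy)|}\,d\nu_{1/4}(y)\le10\int u\,d\nu_{5/2}\le10\log(3E^{3/2}).$$

Now take $g=\Lambda(s)/(1+s)^q$ and $\beta=\frac14$, the case $\Lambda\equiv0$ being trivial. This $g$ is bounded on the half-plane because every $h\in\mathcal H$ is at least $h_0$. With (6), we obtain
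$$|\Lambda(-\tfrac14+i\xi)|\le CE^{q+16}h_0^{-q}(1+|\xi|)^q.\tag{7}$$

*Step 4: Fourier inversion.* Write $h=h_0e^r$ and $\Psi(r)=e^{-r/4}S(h)/(e^h-1)$. This function vanishes for $r<-\log2$, and $|\Psi^{(k)}(r)|\le CB\|S\|_{q+2,B}\,e^{-r/4}$ for $k\le q+2$. Hence $\hat\Psi(\xi)=\int\Psi(r)e^{i\xi r}dr$ satisfies
$$|\hat\Psi(\xi)|\le CB\|S\|_{q+2,B}(1+|\xi|)^{-q-2}.$$
Inversion gives $\lambda(S)=\frac1{2\pi}\int\hat\Psi(\xi)\Lambda(-\frac14+i\xi)\,d\xi$. Now (7) and $h_0=\theta/E$ give (5). ∎

**Proof of Lemma 2.** Put
$$\varepsilon=\|S\|_{m+2,B},\qquad b(h)=\frac{e^h-1}h,\qquad W(t)=\min\{1,Bt/E\}.$$
Since $B\le E\theta^q$, we have $W(t)\le\theta^qt$ and $W(t)\le\sqrt{\theta t}$.

For a function $g$ of positive variables, write $g=O_k(A)$ if $g$ and its derivatives up to order $k$, taken in the logarithms of the variables, are pointwise at most $CA$ in absolute value. Such bounds multiply. By the chain rule, they also survive the substitution of any positive function whose logarithm has bounded derivatives of orders $1,\dots,k$ in the same sense.

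*Step 1: constructing $U$.* Let $Y=-\log(1-S)$ and $T(h)=Eh+Y(h)$. The response equals $S$ exactly when $t_E=T$.

We have $Y=O_{m+2}(\varepsilon W(Eh))$, so $\log T-\log(Eh)=O_{m+2}(\varepsilon)$. For small $c$, the map $\log h\mapsto\log T$ is therefore a diffeomorphism of $\mathbb R$ with derivative in $[\frac12,2]$. Both it and its inverse have bounded derivatives of orders $1,\dots,m+2$. Define
$$Z(T(h))=\frac{Y(h)}{b(h)},\qquad U=\frac{Z'}{1-Z'} .$$
These functions are supported in $[\theta/2,2Eh_1]$, and
$$Z=O_{m+2}(\varepsilon W(t)),\qquad U=O_{m+1}(\varepsilon W(t)/t),\qquad Z'=\frac U{1+U}.$$
On the support, $|U^{(k)}(t)|\le C\varepsilon\theta^qt^{-k}\le C\varepsilon$ for $k\le q$. So $U$ is admissible when $c$ is small. From now on, $h\in[h_0/2,2h_1]$.

*Step 2: regularity of the iterates.* We claim that
$$|D^kt_j|\le Cjh\qquad(0\le k\le m,\ 1\le j\le E).\tag{8}$$
The function $\ell$ vanishes for $t<\theta/2$ and is $O_m(h\sqrt{\theta/t})$. In particular, $\ell=O_m(h)$. Since $t_j\asymp jh$, the numbers $\alpha_j=|\partial_t\ell(t_j,h)|$ satisfy
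$$\sum_j\alpha_j\le C\sqrt{\theta/h}\sum_{j\ge\theta/(3h)}j^{-3/2}\le C .$$

We induct on $k$, the case $k=0$ being known. Apply $D^k$ to (2). Apart from $(1+\partial_t\ell)D^kt_j$ and $h$, there are boundedly many terms. Each has the form $(\partial_t^iD^l\ell)\prod_{r=1}^iD^{k_r}t_j$ with all $k_r<k$, so each is at most $Ch\,t_j^{-i}(jh)^i\le Ch$ in absolute value. Thus
$$|D^kt_{j+1}|\le(1+\alpha_j)|D^kt_j|+Ch .$$
Since $D^kt_1=h$, this proves (8). We may therefore substitute $t=t_j(h)$ in any $O_m$ bound.

*Step 3: the error of one step.* Let $\delta=h+\ell(t,h)$ and
$$\rho(t,h)=\ell(t,h)-b(h)\big[Z(t+\delta)-Z(t)\big].$$
With $y=(e^h-1)U(t)$, Taylor's formula and $Z'=U/(1+U)$ give
$$\rho=\frac{(\ell-y)-(b-1)U\ell}{1+U}-b\,\delta^2\int_0^1(1-v)Z''(t+v\delta)\,dv .$$
Here $\ell-y$ is $y^2$ times a smooth function of $y$, and $b-1=O_m(h)$. For $t\ge h/2$, the point $t+v\delta$ lies in $[t,4t]$ and is $O_m(t)$. Using $\varepsilon W\le1$, we conclude that
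$$\rho=O_m\big(\varepsilon h^2W(t)/t^2\big)\qquad(t\ge h/2).$$

*Step 4: summing over the round.* Summing (2) gives
$$t_E-Eh=b\,[Z(t_E)-Z(h)]+\sum_{j=1}^n\rho(t_j,h).$$
By construction, $T-Eh=bZ(T)$. Subtracting,
$$(t_E-T)\Big(1-b\int_0^1Z'\big(T+v(t_E-T)\big)dv\Big)=-bZ(h)+\sum_{j=1}^n\rho(t_j,h).$$

The argument of $Z'$ is at least $Eh/2$ and is $O_m(Eh)$. So the second factor on the left is $1+O_m(\varepsilon)$. By Steps 2 and 3, the right side is $O_m\big(\varepsilon\sum_{j\le n}W(jh)/j^2\big)$, and
$$\sum_{j=1}^n\frac{W(jh)}{j^2}\le\min\Big\{2,\ \frac{Bh(1+\log E)}E\Big\}\le2\min\Big\{1,\frac{Bh}{\sqrt E}\Big\}.$$
Hence $t_E-T=O_m(\varepsilon\min\{1,Bh/\sqrt E\})$. The same bound holds for $S-P_U=(1-S)(e^{T-t_E}-1)$, and for its product with $\chi$. ∎

**Proof of Lemma 3.** For $h\le2h_1$, the number $y=\gamma(e^h-1)$ lies in $[0,1]$, and $|D^ky|\le Cy$. We have $1-(1-y)^E\le\min\{1,Ey\}$. For $1\le i\le E$, the binomial theorem gives
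$$\big|y^i\partial_y^i(1-y)^E\big|=i!\binom Ei y^i(1-y)^{E-i}\le i!\,\big(1-(1-y)^E\big).$$
Higher derivatives vanish. Thus $|D^kQ_\gamma|\le C\min\{1,\gamma Eh\}$.

Put $B_0=E\theta^q$. Under either hypothesis, $\|\chi Q_\gamma\|_{m,B_0}\le C$ for each $m$. When $\theta=1$, this holds because $Eh\ge\frac12$ on the support of $\chi$.

Let $J=4q+34$, $B_i=B_0E^{-i/2}$ and $m_i=q+2+2(J-i)$. Start from $S_0=\varepsilon\chi Q_\gamma$ and apply Lemma 2 repeatedly to define
$$S_{i+1}=\chi\,(S_i-P_{U_i}),\qquad0\le i<J .$$
Since $J$ depends only on $q$, all these applications are valid once $\varepsilon$ is small in terms of $q$. They give $\|S_i\|_{m_i,B_i}\le C\varepsilon$.

Now $B_J=\theta^qE^{-2q-16}$. Decreasing $\varepsilon$ if necessary, Lemma 1 gives $S_J|_{\mathcal H}\in\mathcal C$. On $\mathcal H$, where $\chi=1$,
$$\varepsilon Q_\gamma=\sum_{i<J}P_{U_i}+S_J\in(J+1)\,\mathcal C .$$
Take $c_*=\varepsilon/(J+1)$. ∎

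## C Proofs of Theorems 3 and 4

### C.1 Additional Notation

Take a federation $(G_k)$ on $\mathbb R^m$ and a $d\times m$ matrix $A$ with orthonormal columns. The *embedding* of the federation along $A$ is
$$F_k(w)=G_k(A^\top w)+\tfrac\mu2\|w-AA^\top w\|^2 .$$
This preserves Assumptions 1 and 2 and the heterogeneity.

Call $(1-\mu\eta)^Ew$ the *null reply* to the query $(w,\eta)$. Suppose the origin is a fixed point of $(G_k)$ at rate $\eta$, and $A^\top w=0$. Then the embedded federation gives the null reply.

### C.2 Key Lemma

**Lemma 4 (Two devices suffice).** *Let $(g_k,p_k)_{k\le N}$ be a federation on $\mathbb R$ satisfying Assumptions 1 and 2. There is a federation of two equally weighted devices on $\mathbb R^N$ with the same $\mu$, $L$, heterogeneity and error at the origin. It fixes the origin at every rate at which $(g_k)$ does.*

*Proof.* Let $u=(\sqrt{p_k})_k$, and let $H=2uu^\top-I$ be the reflection fixing $u$. Put
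$$G_1(v)=\sum_kp_k\,g_k(v_k/\sqrt{p_k}),\qquad G_2(v)=G_1(Hv).$$
Both functions satisfy Assumptions 1 and 2, and both have minimum value $\sum_kp_kg_k^*$.

Let $x_E^k$ be the output of device $g_k$ started at $0$. From the origin, device $G_1$ ends at $v=(\sqrt{p_k}\,x_E^k)_k$ and device $G_2$ ends at $Hv$. Their average is $u\sum_kp_kx_E^k$.

Finally, $G=\frac12(G_1+G_2)$ is invariant under $H$, so its unique minimizer lies on the line $\mathbb Ru$. On that line, $G(xu)=\sum_kp_kg_k(x)$. ∎

### C.3 Completing the Proof of Theorem 3

(a) Run the server against null replies. This determines its queries $(w_r,\eta_r)_{r\le R}$ and its output $\hat w$. Apply Theorem 2 to these rates, and then Lemma 4, to obtain two devices on $\mathbb R^N$ with $N\le R+4$.

Embed them along columns orthogonal to $w_1,\dots,w_R,\hat w$, which is possible because $d\ge2R+5$. By induction on the round, the server receives null replies on this federation and outputs $\hat w$. Since $A^\top\hat w=0$, its error is at least $c_0\Gamma\varphi$.

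(b) Apply Theorem 2 to a finite grid containing $\eta_0$, and write $g=\sum_kp_kg_k$ for the resulting objective. By (4), $g'(0)>0$.

Gradient steps with rates at most $2/L$ are nonexpansive and do not increase the gradient norm. So $\eta\mapsto\Phi_\eta(0)$ is Lipschitz with constant
$$E\sum_kp_k|g_k'(0)|\le E\sqrt{2L(1+5\kappa)\Gamma},$$
where we used Theorem 1 to bound $g(0)-g^*$. This constant does not depend on the grid. For a fine enough grid, $|\Phi_\eta(0)|\le\varepsilon:=\sigma/(4\sqrt R)$ on all of $[\eta_0,2/L]$. Consequently
$$|\Phi_\eta(x)-(1-\mu\eta)^Ex|\le2|x|+\varepsilon .$$

Let $\mathbb P_0$ be the law of the interaction under noisy null replies. Choose a coordinate $i$ with $\sum_r\mathbb E_0w_{r,i}^2\le R\varrho^2/d$. Choose a sign $\varsigma$ with $\mathbb P_0(\varsigma\hat w_i\ge0)\ge\frac12$. Embed the trap along $\varsigma e_i$, and let $\mathbb P$ be the resulting law. By the chain rule for relative entropy,
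$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\frac1{2\sigma^2}\sum_r\mathbb E_0(2|w_{r,i}|+\varepsilon)^2\le\frac{4R\varrho^2/d+R\varepsilon^2}{\sigma^2}\le\frac18 .$$
Pinsker's inequality gives $\mathbb P(\varsigma\hat w_i\ge0)\ge\frac14$. On this event the error is at least $g(0)-g^*\ge c_0\Gamma\varphi$. ∎

### C.4 Proof of Theorem 4

(a) Assumption 3 gives $\|w^*\|\le4$. Suppose $\|w-w^*\|\le4$ and $0\le\eta\le1/(8E)$. Then all gradients along the local trajectories have norm at most $18$.

We show by induction on $i$ that $\|\partial_\eta^iw_j^k\|\le CE^i$ for $1\le i\le q$ and $j\le E$. Differentiating the local update gives
$$\partial_\eta^iw_{j+1}^k=\big(I-\eta\nabla^2F_k(w_j^k)\big)\partial_\eta^iw_j^k-i\,\partial_\eta^{i-1}\big[\nabla F_k(w_j^k)\big]-\eta X,$$
where $X$ collects the chain-rule terms containing at least two derivatives of $w_j^k$. By the induction hypothesis and $\eta E\le1$, the last two terms are $O(E^{i-1})$. The matrix has norm at most one, so summing over $j$ proves the claim.

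It follows that
$$\frac{w-\Phi_\eta(w)}{E\eta}=\frac1E\sum_{j<E}\sum_kp_k\nabla F_k(w_j^k)$$
has $q$-th derivative $O(E^q)$ in $\eta$. The right side equals $\nabla F(w)$ at $\eta=0$. Interpolate it at $\eta_0,\dots,q\eta_0$ and evaluate the interpolating polynomial at $0$. This yields a vector $\hat g(w)$ with $\|\hat g(w)-\nabla F(w)\|\le C(E\eta_0)^q$.

Starting from $0$, iterate $w^+=w-\frac12\hat g(w)$. Then
$$\|w^+-w^*\|\le\tfrac34\|w-w^*\|+C(E\eta_0)^q .$$
For small $E\eta_0$ the iterates remain within distance $4$ of $w^*$, and the claim follows.

(b) Take $\mu=\frac12$ and run the server against null replies. For the rates it uses, build the federation of Appendix B.3, without rescaling, with the parameters
$$a=1,\qquad h_0=\eta_0,\qquad h_1=\frac1{4E},\qquad\gamma=\theta^q=(E\eta_0)^q .$$
Lemma 3 applies with the given $q$, so the origin is a fixed point at all these rates.

Admissible functions are now supported in $(0,\frac12]$. Hence the derivatives of $f_U$ of orders $3,\dots,q+1$ are bounded by a constant $M_q$. All curvatures lie in $[\frac12,2]$ and all local minimizers are $\pm1$, so Assumption 3 holds.

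By (4), the minimizer $x^*$ of this federation satisfies $|x^*|\ge c_*(E\eta_0)^q/8$. Embed the federation along a unit vector orthogonal to all the queries and to $\hat w$. The replies are unchanged, and $\|\hat w-w^*\|\ge|x^*|$. ∎
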